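\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]

\newcommand{\p}{\mathbb{P}}
\newcommand{\obs}{P_{\rm obs}}
\newcommand{\obsi}{P_{{\rm obs},i}}
\newcommand{\pred}{P_{\rm pred}}
\newcommand{\predinf}{P^\infty_{\rm pred}}
\newcommand{\dci}{P_{\rm DCI}}
\newcommand{\ct}{P_{\rm CT}}
\newcommand{\KL}{D_{\rm KL}}

\title{An Elementary Proof of Exact Copula Recovery\\ in Data-Consistent Inversion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data-consistent inversion (DCI) re-weights an initial probability measure to match the joint law of observed quantities, and its iterative variant (iDCI) matches their marginal laws one at a time.
The main theorem of Butler, Jiang, Silva, Hakula, and Wildey states that an exact copula transformation turns the iDCI limit into the joint DCI solution.
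Their proof goes through successive information projections and a product representation of the limiting density.
We prove the theorem by cancellation: the weight accumulated by iDCI is a function of the joint observable, so the final update divides it out.
Fatou's lemma shows that the division is legitimate, which also establishes an absolute continuity condition that was previously assumed.
\end{abstract}

\section{Introduction}

In a stochastic inverse problem (SIP), the law of a model output is observed, and one looks for a law on the model parameters that reproduces it.
Data-consistent inversion (DCI) finds one by multiplying an initial measure by the ratio of the observed and predicted output densities~\cite{BJW18}, a formula that also appears in Bayesian melding~\cite{PR00}.
A generalized SIP (GSIP) prescribes the laws of several outputs separately, and iterative DCI (iDCI) treats it by cycling through the corresponding updates~\cite{JBW26}.
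This is a form of iterative proportional fitting; see~\cite{Csiszar75,Rus95,SE26}.

Butler, Jiang, Silva, Hakula, and Wildey~\cite{BJS26} recently connected the two methods.
They multiply the iDCI limit by a ratio of copula densities to obtain a measure $\ct$, and their main result \cite[Theorem~3.5]{BJS26} is that $\ct$ equals the joint DCI solution $\dci$.
Their proof, the only one known to us, first identifies the measures involved as information projections ($I$-projections).
It then applies Csisz\'ar's transitivity theorem \cite[Theorem~2.3]{Csiszar75}.
The Pythagorean identity required there is deduced from a product representation of the limiting density, taken from Step~2 of the proof of \cite[Theorem~5.1]{JBW26}.
That last ingredient is delicate.
Shi and Estep~\cite{SE26} questioned it, and a November 2026 note in~\cite{JBW26} reports a gap in that step and revises the convergence theorem using an additional hypothesis.

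The purpose of this paper is to prove the identity without any of these ingredients.
It does not matter whether the limiting weight factors over the outputs.
It is enough that it is \emph{some} function of the joint output, and this property passes to the limit at once.

The idea behind the argument has a long history.
DCI is an instance of Jeffrey's updating rule, whose link with sufficiency was developed by Diaconis and Zabell~\cite{DZ82}.
The same preservation of conditional laws reduces the dynamic Schr\"odinger problem to the static one~\cite{Leonard14}.
Closest to our setting, Shi and Estep observe that the weight after finitely many steps is measurable with respect to the joint output \cite[equation~(2.4) and Section~3]{SE26}.
Our one estimate is an elementary substitute for the usual entropy identity along the iterates, for which see \cite{Csiszar75,Rus95} and \cite[Lemma~2.4]{SE26}.
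We use these ideas, but none of these results is needed as an input.

The contributions are:
\begin{itemize}
\item a short, self-contained proof that $\ct=\dci$ whenever the iDCI sequence converges, including a proof that the final update is well defined;
\item a separate argument giving the same conclusion when the iDCI solution is defined as an $I$-projection, with no assumption that the iteration converges.
\end{itemize}

Section~\ref{sec:background} fixes the definitions.
Section~\ref{sec:copulas} introduces the copula transformation and proves the theorem, with the entire main proof in Section~\ref{subsec:main}.
Section~\ref{sec:conclusions} concludes.

\section{Background on Data-Consistent Inversion}\label{sec:background}

\subsection{Notation and Problem Definitions}

Let $(\Lambda,\mathcal B_\Lambda)$ be the parameter space and let $\phi=(\phi_1,\ldots,\phi_d):\Lambda\to\mathbb R^d$ be a measurable quantity-of-interest (QoI) map.
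We are given an initial probability measure $P^0$ on $\Lambda$ and an observed probability measure $\obs$ on $\mathbb R^d$ with marginals $\obsi$.
The SIP asks for a probability measure $P$ with $P\circ\phi^{-1}=\obs$.
The associated GSIP asks only that $P\circ\phi_i^{-1}=\obsi$ for each $i$.

We write $hP$ for the measure with density $h$ with respect to $P$, and $h(\phi)$ for $h\circ\phi$.
Densities are taken to be finite and nonnegative everywhere.
By the definition of a push-forward,
\begin{equation}\label{eq:push}
\bigl(h(\phi)P\bigr)\circ\phi^{-1}=h\,(P\circ\phi^{-1}).
\end{equation}
The total variation distance $d_{\rm TV}$ is half the $L^1$ distance between densities.

\subsection{The DCI and iDCI Solutions}

The predicted measure is $\pred:=P^0\circ\phi^{-1}$.
As in \cite[Section~3.1]{BJS26}, we make the \emph{predictability assumption} that, for some constant $C$,
\begin{equation}\label{eq:predictability}
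\obs=\rho\,\pred\qquad\text{with}\qquad 0\le\rho\le C.
\end{equation}
The DCI solution is
\[
\dci:=\rho(\phi)P^0,
\]
and it solves the SIP by~\eqref{eq:push}.

The iDCI sequence applies the same update to one component at a time.
For $n\ge1$, let $i\in\{1,\ldots,d\}$ be congruent to $n$ modulo $d$, and set
\begin{equation}\label{eq:idci}
P^n:=r_n(\phi)P^{n-1},
\qquad
r_n(y):=\frac{d\obsi}{d(P^{n-1}\circ\phi_i^{-1})}(y_i).
\end{equation}
The iDCI solution $P^\infty$ is the total variation limit of this sequence, and we put $\predinf:=P^\infty\circ\phi^{-1}$.
In~\cite{BJS26}, conditions from~\cite{JBW26} are imposed so that the sequence is defined and converges.
We assume only that it is defined and converges.

\section{Copulas and the Recovery of the DCI Solution}\label{sec:copulas}

\subsection{The Copula-Transformed iDCI Solution}\label{subsec:ct}

The copula-transformed solution is defined in \cite[Section~3.5]{BJS26} as the joint DCI update of $P^\infty$:
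\begin{equation}\label{eq:ct}
\ct:=\frac{d\obs}{d\predinf}(\phi)\,P^\infty.
\end{equation}
This requires $\obs\ll\predinf$, which is assumed in \cite[Section~3.4]{BJS26} and proved below.

For completeness, we recall why~\eqref{eq:ct} is a copula transformation.
Sklar's theorem~\cite{Nelsen06} writes a Lebesgue probability density on $\mathbb R^d$, with marginal densities $\pi_i$ and marginal distribution functions $F_i$, almost everywhere as $c(U(y))\prod_i\pi_i(y_i)$.
Here $U(y)=(F_1(y_1),\ldots,F_d(y_d))$ and $c$ is the copula density.
Now $P^n\circ\phi_i^{-1}=\obsi$ whenever $n\ge1$ and $n\equiv i \pmod d$, so $\predinf$ has the same marginals as $\obs$.
When these two measures have Lebesgue densities, they therefore share the map $U$ and the product $\prod_i\pi_i$.
The derivative in~\eqref{eq:ct} is then, $\predinf$-a.e., the ratio $c_{\rm obs}(U)/c_\infty(U)$ of their copula densities.

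\subsection{Recovery by Cancellation}\label{subsec:main}

\begin{theorem}[Exact recovery of the DCI solution]\label{thm:main}
Suppose that~\eqref{eq:predictability} holds and that $P^n\to P^\infty$ in total variation.
Then $\obs\ll\predinf$ and $\ct=\dci$.
\end{theorem}

The middle step of the proof serves only to establish $\obs\ll\predinf$.
A reader who assumes this condition, as in~\cite{BJS26}, may skip it.

\begin{proof}
\emph{Step 1: The limiting weight is a function of $\phi$.}
Let $g_n:=r_1\cdots r_n$, so that $P^n=g_n(\phi)P^0$ and $\int g_n\,d\pred=1$.
Since
\[
\|g_n-g_m\|_{L^1(\pred)}=2\,d_{\rm TV}(P^n,P^m),
\]
the sequence $g_n$ converges in $L^1(\pred)$ to some $g\ge0$.
Hence, using~\eqref{eq:push},
\begin{equation}\label{eq:weight}
P^\infty=g(\phi)P^0
\qquad\text{and}\qquad
\predinf=g\,\pred.
\end{equation}

\emph{Step 2: The weight $g$ is positive $\obs$-a.e.}
Each $r_m$ has the form $s(y_i)$, where $\obsi=s\nu$ for a probability measure $\nu$.
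Thus $r_m>0$ $\obs$-a.e., and $\int r_m^{-1}\,d\obs=\nu(s>0)\le1$.
The inequality $\log t\le t-1$ gives
\[
0\le g_n-\log g_n\le g_n+\sum_{m=1}^n\bigl(r_m^{-1}-1\bigr)
\qquad\obs\text{-a.e.}
\]
The $\obs$-integral of the right side is at most $\int g_n\rho\,d\pred\le C$.
Fatou's lemma, along a subsequence on which $g_n\to g$ a.e., yields $\int(g-\log g)\,d\obs\le C$.
The integrand is $+\infty$ where $g=0$, so $\obs(g=0)=0$.

\emph{Step 3: The weight cancels.}
Set $\rho/g:=0$ where $g=0$.
Since $\obs(g=0)=0$, we have $(\rho/g)\,g=\rho$ $\pred$-a.e.
By~\eqref{eq:weight}, this says that $\obs=(\rho/g)\,\predinf$, and therefore
\[
\ct=\frac{\rho}{g}(\phi)\;g(\phi)\,P^0=\rho(\phi)P^0=\dci.\qedhere
\]
\end{proof}

The proof uses neither Lebesgue densities nor the cyclic order of the updates.
It also applies to vector-valued or overlapping constraints.
For these, replace each coordinate $y_i$ by a measurable function $T_i(y)$, and $\obsi$ by $\obs\circ T_i^{-1}$.

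\subsection{Recovery from the $I$-Projection}\label{subsec:projection}

The iDCI solution is also described in~\cite{BJS26} as the minimizer of the Kullback--Leibler divergence
\[
\KL(P\|P^0):=\int\psi\Bigl(\frac{dP}{dP^0}\Bigr)\,dP^0,
\qquad \psi(u):=u\log u,\quad\psi(0):=0,
\]
over the set of probability measures
\[
\p:=\{P\ll P^0: P\circ\phi_i^{-1}=\obsi\text{ for all }i\}.
\]
The agreement of the two descriptions is the convergence theorem of~\cite{JBW26}.
Whenever that theorem applies, Theorem~\ref{thm:main} covers both.
We treat the minimizer directly as well, so that neither reading of the result depends on it.

Under~\eqref{eq:predictability}, we have $\dci\in\p$ and $\KL(\dci\|P^0)\le\log C$.
A minimizer therefore exists, since the divergence attains its minimum on every convex set of probability measures that is closed in total variation and has an element of finite divergence \cite[Theorem~2.1]{Csiszar75}.
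It is unique because $\psi$ is strictly convex.

\begin{theorem}[Exact recovery without iteration]\label{thm:projection}
Suppose that~\eqref{eq:predictability} holds, and let $P^\infty$ instead denote the minimizer of $\KL(\cdot\|P^0)$ over $\p$.
Then $\obs\ll\predinf$ and $\ct=\dci$.
\end{theorem}

Steps 1 and 2 are replaced by two standard convexity arguments; compare \cite[Lemma~3.1]{JBW26} and \cite[Section~2]{Csiszar75}, respectively.

\begin{proof}
Write the conditional expectation of $dP^\infty/dP^0$ given $\phi$, under $P^0$, as $g(\phi)$.
The measure $g(\phi)P^0$ has the same push-forward as $P^\infty$, so it lies in $\p$.
By Jensen's inequality its divergence is no larger than that of $P^\infty$.
Uniqueness of the minimizer gives~\eqref{eq:weight}.

For $0<t<1$, we have
\[
\psi\bigl((1-t)g+t\rho\bigr)\le(1-t)\psi(g)+t\psi(\rho)+(t\log t)\,\rho\,\mathbf 1_{\{g=0\}},
\]
by convexity where $g>0$ and with equality where $g=0$.
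Integrate against $\pred$.
The left side becomes the divergence of $(1-t)P^\infty+t\dci\in\p$, which is at least $\KL(P^\infty\|P^0)$.
Rearranging and dividing by $t$ gives
\[
0\le\KL(P^\infty\|P^0)\le\log C+\obs(g=0)\log t.
\]
Letting $t\downarrow0$ forces $\obs(g=0)=0$.
Step~3 of the proof of Theorem~\ref{thm:main} now applies unchanged.
\end{proof}

\section{Conclusions and Future Work}\label{sec:conclusions}

An exact copula transformation recovers the DCI solution because iDCI changes the initial measure only by a function of the joint QoI, and that function is positive almost everywhere for the observed law.
The identity is thus independent of any product structure of the limit and of the conditions used to guarantee convergence.
We have not addressed when the iteration converges.
Sufficient conditions are given in~\cite{JBW26,SE26}, and Theorem~\ref{thm:main} will apply equally under any weaker ones that are found.

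\end{document}
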